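\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Rem}{Remark}[section]

\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\uN}{\underline N}

\title{Choosing the penalty without knowing the dependence:\\
arbitrary designs, models and linear estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

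\begin{abstract}
We consider regression with Gaussian errors whose covariance is unknown and has no parametric form. We show that the penalty can be chosen from the data as soon as this covariance is comparable to that of a stationary sequence whose past and future have maximal correlation bounded away from one. This allows short memory, long memory, antipersistence, and cyclical long memory at unknown frequencies. For every design, every regression function and every finite collection of models that are not nearly saturated, linear or not, a penalty computed from the Fourier coefficients of the residuals satisfies a non-asymptotic oracle inequality involving the true Gaussian complexity of each model. For stationary errors, we also obtain an oracle inequality for arbitrary linear estimators. The only tuning parameter depends on the bounds in the assumption, and we prove that no estimator can dispense with a bound on the correlation.
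\end{abstract}

\section{Introduction}

We observe $n$ pairs $(X_i,Y_i)$ related by
\begin{equation}\label{model}
Y_i=f^*(X_i)+\eps_i ,
\end{equation}
where, given the design $(X_1,\dots,X_n)$, the vector $\eps$ is centered Gaussian with an unknown covariance matrix $\Sigma$. We have several estimators of $f^*$ and wish to select one whose conditional mean-square error (MSE) is close to the smallest.

When $\Sigma$ is known, the theory of Birg\'e and Massart \cite{BM01,Massart} applies. For the projection $P$ on a linear model, the main term of the penalty is $\tr(P\Sigma)$, see \cite{CDM21}. Caron Parte, Dedecker and Michel \cite{CDM26} bound this term for piecewise polynomials on $m$ intervals. They obtain the shape $m$ under short memory, and the shape $m^\gamma n^{1-\gamma}$ when the covariances decay like $k^{-\gamma}$. They observe that the appropriate shape also depends on the design, and they ask for a penalty that requires no knowledge of the memory of the errors or of the nature of the design. Their candidate is a two-step procedure, supported by simulations. We give a penalty with a proof, in the generality of the Birg\'e--Massart theory.

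The difficulty is that the penalty has to measure $P\eps$, which is exactly the part of the noise that the residuals do not contain. Some link between the two parts is therefore needed. We assume that the maximal correlation between the past and the future of the errors is bounded away from one. This is the condition of Helson and Szeg\H{o} \cite{HS}. It involves no memory parameter and no smoothness of the spectral density.

Our main result (Theorem \ref{thgen}) concerns models that are arbitrary closed subsets of $\R^n$. It says that, under this condition, not knowing $\Sigma$ costs only a constant factor in the oracle inequality. For linear models the penalty is a weighted sum of the squared Fourier coefficients of the residuals (Theorem \ref{thlin}). In the setting of \cite{CDM26} with long-memory fractional Gaussian noise, its risk is within a constant of that of the best dyadic partition, for every realization of the design and every $f^*$ (Corollary \ref{corpp}). Theorem \ref{thest} is a version of Mallows' criterion for arbitrary linear estimators that does not use $\Sigma$. In the other direction, an estimator satisfying an oracle inequality for white noise is always inconsistent for some moving average errors (Proposition \ref{proplow}). So a prior bound on the dependence cannot be avoided.

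The idea is to measure the residuals on a set of frequencies that is larger than the set used by the model, the enlargement being made at all scales at once. The Helson--Szeg\H{o} condition implies that the noise on the larger set exceeds the noise in the model by a factor that is large but bounded. Because the factor is large, the fit cannot remove this noise from the residuals. Because it is bounded, the penalty has the right order. Any signal left in the residuals is bounded by the loss, which appears in the oracle inequality anyway.

The non-asymptotic results that we know of assume much more about $\Sigma$. It is a multiple of the identity in \cite{AB,BGH09,BGH14}, and it is known, or replaced by a known upper bound, in \cite{CDM21,CDM26,KP}. Results for unknown dependence concern particular estimators and designs, and are mostly asymptotic: see \cite{HLP,LK} for bandwidths and \cite{JS} for wavelet thresholds. Several of our ingredients have precedents. Criteria based on the periodogram of the residuals go back to \cite{Chiu,HZ}. Reading the noise level just beyond the model is the principle of the quasi-optimality rule for inverse problems \cite{BR,KN}, which has been analyzed under a condition of Muckenhoupt type. Random signs are used to estimate complexities in \cite{Kol}, and are applied to residuals in \cite{Wai}, where the errors are independent and the bound contains the error of a pilot estimator. The harmonic analysis in Section \ref{secspec} is a discrete version of arguments from \cite{CF,HMW}. The new points are Proposition \ref{propkey}, which estimates any Gaussian width in a way that survives the subtraction of a fit, and its consequences for selection.

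Section \ref{secset} contains the notation and the assumption on the errors. The oracle inequalities are stated in Section \ref{secmain}, and Section \ref{secdisc} examines their assumptions. All proofs are in the appendix.

\section{Regression with errors of unknown dependence}\label{secset}

\subsection{Setting and notation}

We identify $f^*$ with the vector $(f^*(X_i))_{i\le n}$. Unless stated otherwise, expectations are conditional on the design. Thus the $X_i$ may take values in any set, and both $\Sigma$ and the models may depend on them. The Euclidean norm $\|\cdot\|$ is not normalized. Products, absolute values and inequalities between vectors are meant coordinatewise. We write $\preceq$ for the order of symmetric matrices, $\rho(\cdot)$ for the spectral radius, $\rho=\rho(\Sigma)$, $\|u\|_\Gamma^2=u^t\Gamma u$ and $[n]=\{1,\dots,n\}$.

Given a finite family $(\hat f_m)_{m\in\M}$ of estimators, with residuals $\hat\eps_m=Y-\hat f_m$, we select
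\begin{equation}\label{hatm}
\hat m\in\operatorname*{argmin}_{m\in\M}\big\{\|\hat\eps_m\|^2+\pen(m)\big\}.
\end{equation}
For a collection $(S_m)_{m\in\M}$ of subsets of $\R^n$, let $w$ be the smallest number of chains, for inclusion, into which it can be partitioned. We always have $w\le|\M|$, and $w=1$ for nested models.

\subsection{A dependence coefficient for the errors}

For a symmetric positive definite Toeplitz matrix $\Gamma$, the maximal correlation between past and future is
\[
\tau(\Gamma)=\max_{1\le k<n}\ \sup_{u,v}\frac{|u^t\Gamma v|}{\|u\|_\Gamma\|v\|_\Gamma},
\]
where $u\neq0$ is supported in $[k]$ and $v\ne 0$ in $[n]\setminus[k]$. For $K\ge1$, let
\[
\mathcal T_K=\{\Gamma:\ \tau(\Gamma)\le1-1/K\},\qquad
\mathcal C_K=\{\Sigma:\ \Gamma\preceq\Sigma\preceq K\Gamma\text{ for some }\Gamma\in\mathcal T_K\}.
\]
Both classes are invariant under scaling, so the noise level is arbitrary.

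By \cite{HS,HMW}, the covariance matrices of a stationary sequence with spectral density $g$ belong to one class $\mathcal T_K$ for all $n$ if and only if $g$ satisfies Muckenhoupt's condition
\[
\sup_{J\text{ arc}}\Big(\frac1{|J|}\int_Jg\Big)\Big(\frac1{|J|}\int_J\frac1g\Big)<\infty ,
\]
and $K$ can be bounded in terms of this supremum. We use this fact only to give examples. The condition holds if $g(\lambda)$ lies between two positive multiples of a finite product $\prod_j|e^{i\lambda}-e^{i\lambda_j}|^{\alpha_j}$, with distinct $e^{i\lambda_j}$ and $|\alpha_j|<1$. This covers invertible ARMA processes, and FARIMA and Gegenbauer processes with such exponents. It covers fractional Gaussian noise (FGN), with a single $K$ when the Hurst index stays in a compact subset of $(0,1)$. The class $\mathcal C_K$ also contains nonstationary and heteroscedastic errors, for instance every $\Sigma$ with condition number at most $K$.

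\subsection{Spreading weights over the frequencies}

Let $U$ be the matrix of the real Fourier (Hartley) transform,
\[
U_{jk}=n^{-1/2}\big(\cos(2\pi jk/n)+\sin(2\pi jk/n)\big),\qquad j,k\in[n].
\]
It is symmetric and orthogonal. We define \emph{cells} of frequencies recursively: $[n]$ is a cell, and a cell with $\ell\ge2$ points has two children, made of its first $\lfloor\ell/2\rfloor$ points and of the others. A child contains between one third and two thirds of the points of its parent.

Let $\delta\in(0,1)$. For $E\subset[n]$, let $E^{[\delta]}$ be the union of the cells $J$ with $|E\cap J|>\delta|J|$. For $t\in\R_+^n$, define $t^{[\delta]}\in\R_+^n$ by
\begin{equation}\label{spread}
\{t^{[\delta]}>s\}=\{t>s\}^{[\delta]}\qquad\text{for all }s\ge0 .
\end{equation}
Equivalently, $t_j^{[\delta]}$ is the maximum, over the cells $J\ni j$, of the $(\lfloor\delta|J|\rfloor+1)$-th largest value of $t$ on $J$. This is a quantile maximal function of the kind studied in \cite{Str}. We have $t\le t^{[\delta]}\le\max_jt_j$, and $t^{[\delta]}$ is nondecreasing in $t$ and nonincreasing in $\delta$.

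\section{Oracle inequalities for the conditional MSE}\label{secmain}

\subsection{A penalty for arbitrary models}

Let $\varphi$ be a seminorm on $\R^n$ with $\varphi\le\|\cdot\|$. We first explain how to estimate the Gaussian width $\E\varphi(\eps)$. Put
\[
\varphi^\circ(z)=2^{-n}\sum_{\omega\in\{-1,1\}^n}\varphi\big(U(\omega z)\big),\qquad
T(\varphi)=\big\{t\in\R^n_+:\ \langle t,|z|\rangle\le\varphi^\circ(z)\text{ for all }z\big\},
\]
and define a new seminorm, which does not depend on $\Sigma$, by
\[
N_\delta\varphi(y)=\frac1\delta\max_{t\in T(\varphi)}\big\langle t^{[\delta]},|Uy|\big\rangle .
\]

\begin{Proposition}\label{propkey}
Let $\Sigma\in\mathcal C_K$ and $N=N_\delta\varphi$. Then
\begin{equation}\label{keyup}
N\le\delta^{-3/2}\|\cdot\|\qquad\text{and}\qquad \E N(\eps)\le C\delta^{-5/2}\,\E\varphi(\eps),
\end{equation}
where $C$ depends only on $K$. For every $\eta\in(0,1)$ there are $\delta_0,c_1>0$, depending only on $(K,\eta)$, such that for $\delta\le\delta_0$,
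\begin{equation}\label{keylow}
\E\Big[\inf_{e\in\R^n}\big\{N(\eps-e)+\eta\|e\|\big\}\Big]\ge\min\Big(\frac{\E\varphi(\eps)}\eta,\ c_1\sqrt{\tr\Sigma}\Big).
\end{equation}
\end{Proposition}

The infimum in \eqref{keylow} is inside the expectation. Hence $e$ may be the error of an estimator computed from the same data, and $\eps-e$ is then its vector of residuals.

Now let $(S_m)_{m\in\M}$ be nonempty closed subsets of $\R^n$. For $x>0$ put
\[
\varphi_{m,x}(y)=\sup_{u,v\in S_m}\frac{\langle u-v,y\rangle}{\max(\|u-v\|,x)},\qquad
D_m=\inf\big\{x^2:\ x>0,\ \E\varphi_{m,x}(\eps)\le x\big\}.
\]
The number $D_m$ is the local Gaussian complexity of $S_m$ under the true covariance. It is analogous to the dimension used for white noise in \cite[Theorem 4.18]{Massart}. If $S_m$ is a linear space with orthogonal projection $P_m$, then $\varphi_{m,x}(y)=\|P_my\|$ and $\tr(P_m\Sigma)/3\le D_m\le\tr(P_m\Sigma)$. Our penalty is an empirical version of $D_m$:
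\begin{equation}\label{pengen}
\pen(m)=\inf\big\{x^2:\ x>0,\ N_\delta\varphi_{m,x}(\hat\eps_m)\le x\big\}.
\end{equation}

\begin{Theorem}\label{thgen}
For every $K\ge1$ there are positive constants $\delta_0,c_0,C$ with the following property. Let $\Sigma\in\mathcal C_K$ and $\delta\le\delta_0$, and suppose that $D_m\le c_0\tr\Sigma$ for all $m$. Let $\hat f_m$ be any estimator with values in $S_m$, and let $\hat m$ be given by \eqref{hatm} and \eqref{pengen}. Then, for every $f^*$,
\[
\E\|\hat f_{\hat m}-f^*\|^2\le C\delta^{-5}\Big(\min_{m\in\M}\big\{\E\|\hat f_m-f^*\|^2+D_m\big\}+\rho\,(1+\log w)\Big).
\]
If the $\hat f_m$ are least-squares estimators, $\E\|\hat f_m-f^*\|^2$ may be replaced by $\inf_{u\in S_m}\|u-f^*\|^2$.
\end{Theorem}

\begin{Rem}\label{remcone}
The condition $D_m\le c_0\tr\Sigma$ excludes nearly saturated models, which leave too little in the residuals. If $S_m$ is stable under multiplication by positive numbers, then $\varphi_{m,x}=\varphi_m$ does not depend on $x$, and the condition can be checked without $\Sigma$. It holds if $(\E\varphi_m(\xi))^2\le c_2n$, where $\xi$ is a standard Gaussian vector and $c_2>0$ depends only on $K$.
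\end{Rem}

For example, $S_m$ may be the set of piecewise polynomials with at most $m$ pieces and free knots, or the set of linear combinations of $m$ regressors from a large dictionary. Both collections are nested, so $w=1$. The combinatorial cost of the search is part of $D_m$, and is therefore paid at its actual value under $\Sigma$. Balls for the $\ell^1$ norm, the total variation or a kernel norm are also allowed.

\subsection{Linear models and piecewise polynomials}

For linear models there is a simpler penalty. If $0\preceq G\preceq\Id$, let $h$ be the diagonal of $UGU$ and put
\[
B_\delta(G)=\delta^{-1}\,U\diag(h^{[\delta]})\,U .
\]
For $G=P_m$, the number $h_{m,j}=(UP_mU)_{jj}$ is the leverage of the $j$-th frequency in the model. We take
\begin{equation}\label{penlin}
\pen(m)=\hat\eps_m^{\,t}B_\delta(P_m)\hat\eps_m=\frac1\delta\sum_{j=1}^n\big(h_m^{[\delta]}\big)_j\,(U\hat\eps_m)_j^2 .
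\end{equation}

\begin{Theorem}\label{thlin}
For every $K\ge1$ there are positive constants $\delta_0,c_0,C$ with the following property. Let $\Sigma\in\mathcal C_K$ and $\delta\le\delta_0$. Let the $S_m$ be linear spaces of dimension at most $c_0n$, let $\hat f_m=P_mY$, and let $\hat m$ be given by \eqref{hatm} and \eqref{penlin}. Then, for every $f^*$,
\[
\E\|\hat f_{\hat m}-f^*\|^2\le C\delta^{-3}\Big(\min_{m\in\M}\E\|\hat f_m-f^*\|^2+\rho\,(1+\log w)\Big).
\]
\end{Theorem}

The minimum involves the exact risks, and not upper bounds on the variances. To compare with \cite{CDM26}, suppose that the $X_i$ lie in a bounded interval. Let $S_m$ be the space of piecewise polynomials of degree $r$ on its regular partition of size $m$, where $m$ runs over the powers of two with $(r+1)m\le c_0n$.

\begin{Corollary}\label{corpp}
Fix $H_0\in(1/2,1)$, and let the errors be an FGN independent of the design, with unknown variance and unknown Hurst index $H\in[1/2,H_0]$. Put $\gamma=2-2H$, and use Theorem \ref{thlin} with $\delta=\delta_0$, for a value of $K$ that depends only on $H_0$.
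\begin{enumerate}
\item For every realization of the design and every $f^*$, with $C$ depending only on $H_0$,
\[
\E\|\hat f_{\hat m}-f^*\|^2\le C\min_m\E\|\hat f_m-f^*\|^2 .
\]
\item If $f^*$ is H\"older of order $s\in(0,r+1]$, the unconditional mean of $n^{-1}\|\hat f_{\hat m}-f^*\|^2$ is
\[
O\big(n^{-\frac{2s\gamma}{2s+\gamma}}\big)\ \text{ for every design},\qquad
O\big(n^{-\frac{2s}{2s+1}}+n^{-\gamma}\big)\ \text{ for an i.i.d. design}.
\]
\end{enumerate}
\end{Corollary}

These are the optimal orders found in \cite{HH,Wang} for the regular design and in \cite{Yang} for i.i.d. designs. The first is obtained in \cite{CDM26} when $\gamma$ is known. The second corresponds to the different penalty suggested heuristically in \cite[Section 4]{CDM26}. Here a single estimator attains both.

\subsection{Arbitrary linear estimators}

Let $\hat f_m=A_mY$, where the $A_m$ are arbitrary $n\times n$ matrices. This includes kernel and local polynomial smoothers, splines, kriging, and generalized least squares with any working covariance. Mallows' penalty would be $2\tr(A_m\Sigma)$. It can be much larger than the risk of $\hat f_m$, so it is not enough to estimate it within a constant factor.

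Let $\bar A_m$ be the symmetric Toeplitz matrix whose entry at lag $k$ is the mean of the $(A_m)_{ij}$ with $|i-j|=k$. Let $\tilde A_m$ be obtained from $\bar A_m$ by replacing each eigenvalue by the nearest point of $[-1/8,1/8]$. We take
\begin{equation}\label{penest}
\pen(m)=\hat\eps_m^{\,t}\big(2\tilde A_m+B_\delta(\tilde A_m^2)\big)\hat\eps_m ,
\end{equation}
which need not be positive. Let $\rho_*$ be the largest of $\rho$ and the numbers $\rho(A_m\Sigma A_m^t)$, so that $\rho_*=\rho$ when the $A_m$ are contractions.

\begin{Theorem}\label{thest}
For every $K\ge1$ there are positive constants $\delta_0,c_0,C$ with the following property. Let $\Sigma\in\mathcal T_K$ and $\delta\le\delta_0$, suppose that $\tr(A_m^tA_m)\le c_0n$ for all $m$, and let $\hat m$ be given by \eqref{hatm} and \eqref{penest}. Then, for every $f^*$,
\[
\E\|\hat f_{\hat m}-f^*\|^2\le C\delta^{-3}\min_{m\in\M}\E\|\hat f_m-f^*\|^2+C\rho_*(1+\log|\M|).
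\]
\end{Theorem}

\section{Discussion on the assumptions}\label{secdisc}

Our procedures use $\Sigma$ only through the bound $K$. The next result shows that this information is needed by every estimator, penalized or not. Let $n$ be a power of two and $X_i=i/n$. For $m$ a power of two, let $P_mY$ be the regressogram on $m$ blocks of $n/m$ consecutive points.

\begin{Proposition}\label{proplow}
Let $C_0\ge1$, $c_0\in(0,1]$ and $K=600C_0^2$. There is a stationary Gaussian moving average of finite order, whose covariance matrices belong to $\mathcal T_K$ and satisfy $\Id\preceq\Sigma\preceq K\,\Id$, such that the following holds for large $n$. Suppose that an estimator $\tilde f$ satisfies, for standard white noise and every $f^*$,
\begin{equation}\label{white}
\E\|\tilde f-f^*\|^2\le C_0\Big(\min_{m\le c_0n}\E\|P_mY-f^*\|^2+\log n\Big).
\end{equation}
Then, for the moving average errors and $f^*=0$, we have $\E\|\tilde f\|^2\ge c_0n$, while $\E\|P_1Y\|^2\le K$.
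\end{Proposition}

So the constant of an oracle inequality over $\mathcal T_K$ must grow at least like $\sqrt K$. Moreover, no single estimator satisfies such an inequality for every $K$ with a constant free of $n$. In particular, the short-memory bound of \cite[Theorem 3.1]{CDM26} cannot be attained in its full generality without information on $\Sigma$.

On the other hand, any unbounded loss is enough to dispense with $K$. Take models of dimension $o(n)$ and let $\delta=\delta_n$ tend to zero as slowly as we like. For each $K$, Theorem \ref{thlin} then holds for large $n$, with the factor $C\delta_n^{-3}$.

The results have some limits. The constants given by the proofs are large, and we do not address the practical calibration of $\delta$. The penalties \eqref{penlin} and \eqref{penest} can be computed in polynomial time, but we make no such claim for \eqref{pengen}. Finally, a long-memory sequence multiplied by an irregular variance profile, which is allowed in \cite{CDM26}, need not belong to a fixed class $\mathcal C_K$.

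\appendix
\section{Proofs}

The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. Let $\xi$ be a standard Gaussian vector in $\R^n$. We use the Gaussian Poincar\'e inequality $\Var\Phi(\xi)\le\E\|\nabla\Phi(\xi)\|^2$ and the following facts, in which $\psi$ is any seminorm.
\begin{itemize}
\item[(G1)] If $\Sigma_1\preceq\Sigma_2$, then $\E\psi(\Sigma_1^{1/2}\xi)\le\E\psi(\Sigma_2^{1/2}\xi)$, by Jensen's inequality. Also $\E\psi(\xi)^2\le3(\E\psi(\xi))^2$, by the Poincar\'e inequality, since the Lipschitz constant of $\psi$ is at most $\sqrt{\pi/2}\,\E\psi(\xi)$.
\item[(G2)] If $\Phi$ is a $b$-Lipschitz function of $\xi$, then $\E e^{\Phi-\E\Phi}\le e^{b^2/2}$ and $\PP(\Phi-\E\Phi>x)\le e^{-x^2/(2b^2)}$ for $x\ge0$ \cite[Theorems 5.5 and 5.6]{BLM}.
\item[(G3)] If a random vector $V$ satisfies $\E e^{\langle a,V\rangle}\le e^{b^2\|a\|^2/2}$ for all $a\in\R^n$, then $\E\psi(V)\le Cb\,\E\psi(\xi)$ with $C$ universal. This is Talagrand's comparison theorem \cite{Tal}; see \cite[Section 8.6]{Ver}.
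\item[(G4)] If $\Phi=\xi^tQ\xi+\langle a,\xi\rangle+b$ with $Q$ symmetric, then for $x>0$
\[
\PP\big(\Phi<\E\Phi-\sqrt{2x\Var\Phi}-2\rho(Q)x\big)\le e^{-x}.
\]
Indeed, diagonalizing $Q$ gives $\log\E e^{s(\Phi-\E\Phi)}\le s^2\Var\Phi/(2-4|s|\rho(Q))$ for $2|s|\rho(Q)<1$, and \cite[Section 2.4]{BLM} applies.
\end{itemize}

\subsection{Two lemmas on the spectrum of the errors}\label{secspec}

For $\sigma\in\R_+^n$ and $F\subset[n]$, write $\sigma(F)=\sum_{j\in F}\sigma_j$ and $\sigma^2(F)=\sum_{j\in F}\sigma_j^2$.

\begin{Lemma}\label{lemdiag}
Let $\Sigma\in\mathcal C_K$. There is $\sigma\in(0,\infty)^n$ such that
\begin{equation}\label{comp}
c\,U\diag(\sigma^2)U\preceq\Sigma\preceq C\,U\diag(\sigma^2)U
\end{equation}
and, for every cell $J$ and every $F\subset J$,
\begin{equation}\label{A2}
\sigma^2(F)\ge c\,(|F|/|J|)^2\,\sigma^2(J).
\end{equation}
\end{Lemma}

\begin{proof}
Let $\Gamma\in\mathcal T_K$ satisfy $\Gamma\preceq\Sigma\preceq K\Gamma$. If the support of $u'$ lies entirely before that of $u''$, then
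\begin{equation}\label{split}
K^{-1}\big(\|u'\|_\Gamma^2+\|u''\|_\Gamma^2\big)\le\|u'+u''\|_\Gamma^2\le2\big(\|u'\|_\Gamma^2+\|u''\|_\Gamma^2\big).
\end{equation}
Let $R$ be the cyclic shift, and define $\Gamma^\circ$ by $\|u\|^2_{\Gamma^\circ}=n^{-1}\sum_{k=0}^{n-1}\|R^ku\|_\Gamma^2$. This is the circulant approximation of \cite{Chan}. The map $R^k$ cuts $u$ into two pieces and exchanges them. Each piece undergoes an ordinary translation, which preserves its $\Gamma$-norm. Applying \eqref{split} to $u$ and to $R^ku$, we get
\[
(2K)^{-1}\Gamma\preceq\Gamma^\circ\preceq2K\Gamma .
\]
The matrix $\Gamma^\circ$ is real, symmetric and circulant. So $(e^{2\pi ijk/n})_{k}$ is an eigenvector, with an eigenvalue that we call $\sigma_j^2$, and so is the $j$-th column of $U$. This proves \eqref{comp}.

By \eqref{split}, truncation to the first $d$ coordinates multiplies $\|\cdot\|^2_\Gamma$ by at most $K$. It therefore multiplies $\|\cdot\|^2_{\Gamma^\circ}$ by at most $4K^3$. The same holds for complex vectors, for which
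\[
\|u\|_{\Gamma^\circ}^2=\frac1n\sum_j\sigma_j^2|\hat u_j|^2,\qquad \hat u_j=\sum_{k=0}^{n-1}u_{k+1}e^{-2\pi ijk/n}.
\]
Choose $u$ with $\hat u=\mathbf 1_F$, and let $v$ be its truncation at $d=\lceil n/(6|J|)\rceil$. Then
\[
\hat v_j=\frac1n\sum_{l\in F}\sum_{k=0}^{d-1}e^{2\pi i(l-j)k/n}.
\]
For $j\in J$ all these angles lie in $[-\pi/3,\pi/3]$, so $|\hat v_j|\ge|F|d/(2n)\ge|F|/(12|J|)$. Hence $\sigma^2(J)|F|^2/(12|J|)^2\le4K^3\sigma^2(F)$, which is \eqref{A2}.
\end{proof}

\begin{Lemma}\label{lemRH}
There are $\theta\in(0,1)$ and $q>2$, depending only on $K$, with the following property. Let $p=q/(q-1)\in(1,2)$, let $J$ be a cell, $F\subset J$ and $\alpha=|F|/|J|$. Then
\begin{gather}
\sigma^2(F)\le C\alpha^\theta\sigma^2(J),\label{Ainf}\\
\Big(\frac1{|J|}\sum_{j\in J}\sigma_j^q\Big)^{1/q}\le C\,\frac{\sigma(J)}{|J|},\label{RH}\\
c\,\alpha^{3/2}\sigma(J)\le\sigma(F)\le C\alpha^{1/p}\sigma(J).\label{sig}
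\end{gather}
\end{Lemma}

\begin{proof}
For $k\ge1$, call a cell $J'\subset J$ \emph{$k$-dense} if $|F\cap J'|>6^{-k}|J'|$, and let $F_k$ be the union of the $k$-dense cells. Then $F\subset F_1\subset F_2\subset\cdots\subset J$. Suppose that $\alpha\le6^{-k-1}$, and let $J'$ be a maximal $(k+1)$-dense cell. Then $J'\ne J$ and its parent is not $(k+1)$-dense, so $|F\cap J'|\le3\cdot6^{-k-1}|J'|$. The set $F_k\cap J'$ is a disjoint union of $k$-dense cells, so $|F_k\cap J'|\le6^k|F\cap J'|\le|J'|/2$. By \eqref{A2}, $\sigma^2(J'\setminus F_k)\ge c\,\sigma^2(J')$. Summing over $J'$ gives $\sigma^2(F_k)\le(1-c)\sigma^2(F_{k+1})$. Thus $\sigma^2(F)\le(1-c)^{k-1}\sigma^2(J)$ whenever $\alpha\le6^{-k}$, and \eqref{Ainf} follows.

Put $\ell=|J|$ and $\bar\sigma^2=\sigma^2(J)/\ell$. By \eqref{Ainf}, the $i$-th largest value of $\sigma$ on $J$ is at most $C(i/\ell)^{(\theta-1)/2}\bar\sigma$. Choose $q>2$ with $q(1-\theta)<2$. The left side of \eqref{RH} is then at most $C\bar\sigma$. By \eqref{A2}, the $i$-th smallest value is at least $c(i/\ell)^{1/2}\bar\sigma$, so $\sigma(F)\ge c\alpha^{3/2}\ell\bar\sigma$. In particular $c\ell\bar\sigma\le\sigma(J)\le\ell\bar\sigma$. This gives \eqref{RH} and the first inequality in \eqref{sig}. The second follows from \eqref{RH} and H\"older's inequality.
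\end{proof}

The set $E^{[\delta]}$ is the disjoint union of the maximal cells $J$ with $|E\cap J|>\delta|J|$. Summing over these cells and using \eqref{A2}, we get $|E^{[\delta]}|\le|E|/\delta$ and $\sigma^2(E^{[\delta]})\le C\delta^{-2}\sigma^2(E)$. Integration over the level sets \eqref{spread} gives, for $t\in\R_+^n$,
\begin{equation}\label{up}
\|t^{[\delta]}\|\le\delta^{-1/2}\|t\|,\qquad\langle t^{[\delta]},\sigma^2\rangle\le C\delta^{-2}\langle t,\sigma^2\rangle .
\end{equation}
If $|E|\le\delta n$, each maximal cell has a parent, and so $|E\cap J|\le3\delta|J|$. By \eqref{Ainf} and \eqref{sig},
\begin{equation}\label{gain}
\sigma^2(E)\le C\delta^\theta\sigma^2(E^{[\delta]})\quad\text{and}\quad\sigma(E)\le C\delta^{1/p}\sigma(E^{[\delta]})\qquad\text{if }|E|\le\delta n .
\end{equation}

\subsection{Proof of Proposition \ref{propkey}}

The seminorm $\varphi^\circ$ is bounded by $\|\cdot\|$ and is invariant under changes of signs. Hence $T=T(\varphi)$ is a compact convex subset of the unit ball, stable under setting coordinates to zero, and by the Hahn--Banach theorem
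\[
\varphi^\circ(z)=\max_{t\in T}\langle t,|z|\rangle .
\]
The first inequality in \eqref{keyup} follows from \eqref{up}.

Put $\eps'=U(\sigma\xi)$. By \eqref{comp} and (G1), $c\,\E\psi(\eps')\le\E\psi(\eps)\le C\,\E\psi(\eps')$ for every seminorm $\psi$. We can therefore work with $\eps'$. By symmetry, $\E\varphi(\eps')=\E\varphi^\circ(\sigma\xi)$.

\medskip\noindent\emph{Step 1: the upper bound.} Consider the maximal function
\[
(\mathsf M\xi)_j=\max_{J\ni j}\Big(\frac1{|J|}\sum_{l\in J}|\xi_l|^p\Big)^{1/p},
\]
where $J$ runs over the cells. If $|E\cap J|>\delta|J|$, then H\"older's inequality, \eqref{RH} and \eqref{sig} give
\[
\sum_{j\in J}\sigma_j|\xi_j|\le C\sigma(J)\min_{j\in J}(\mathsf M\xi)_j\le C\delta^{-3/2}\sum_{j\in E\cap J}\sigma_j(\mathsf M\xi)_j .
\]
Take $E=\{t>s\}$, sum over the maximal cells, integrate in $s$ and maximize over $t\in T$. This yields
\begin{equation}\label{NM}
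N(\eps')\le C\delta^{-5/2}\varphi^\circ(\sigma\,\mathsf M\xi).
\end{equation}
The cells generate a filtration of $[n]$. Doob's inequality in $L^{2/p}$ gives $\|\mathsf My\|\le C\|y\|$ for all $y$. Since $|\mathsf My-\mathsf My'|\le\mathsf M(y-y')$, the map $\mathsf M$ is $C$-Lipschitz. By (G2), the vector $V=\mathsf M\xi-\E\mathsf M\xi$ satisfies the hypothesis of (G3) with $b=C$. Hence $\E\varphi^\circ(\sigma V)\le C\,\E\varphi^\circ(\sigma\xi)$.

The sizes of the cells containing $j$ grow geometrically, so
\[
\E(\mathsf M\xi)_j^p\le\E|\xi_1|^p+\sum_{J\ni j}\big(\Var(|\xi_1|^p)/|J|\big)^{1/2}\le C .
\]
Thus $\varphi^\circ(\sigma\,\E\mathsf M\xi)\le C\varphi^\circ(\sigma)$. Finally $\varphi^\circ(\sigma)\le2\E\varphi^\circ(\sigma\xi)$ by Jensen's inequality, since $\E|\xi_j|\ge1/2$. Together with \eqref{NM}, these bounds prove \eqref{keyup}.

\medskip
For the lower bound, put $\uN(y)=\inf_e\{N(y-e)+\eta\|e\|\}$ and $\Lambda=\E\uN(\eps')$. The function $\uN$ is the largest seminorm below both $N$ and $\eta\|\cdot\|$. Call a vector $u$ \emph{admissible} if $0\le u\le\delta^{-1}t^{[\delta]}$ for some $t\in T$. The seminorm $y\mapsto\langle u,|Uy|\rangle$ is then below $N$ and $\|u\|\,\|\cdot\|$, so
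\begin{equation}\label{adm}
\langle u,\sigma|\xi|\rangle\le\max(1,\|u\|/\eta)\,\uN(\eps').
\end{equation}
In particular,
\begin{equation}\label{adm2}
\langle u,\sigma\rangle\le2\Lambda\qquad\text{if $u$ is admissible and }\|u\|\le\eta .
\end{equation}
Let $k\ge2$ be an integer, $\lambda=\sqrt{2\log k}$ and $\zeta=(|\xi|-\lambda)_+$. Then
\begin{equation}\label{two}
\E\varphi(\eps')\le\lambda\varphi^\circ(\sigma)+\E\varphi^\circ(\sigma\zeta),
\end{equation}
and we bound the two terms separately.

\medskip\noindent\emph{Step 2: the bounded part of the noise.} Choose $t\in T$ with $\langle t,\sigma\rangle=\varphi^\circ(\sigma)$, and put $s_0=\delta\eta/\sqrt n$. Suppose first that $|\{t>s_0\}|>\delta n$. Then $t^{[\delta]}>s_0$ everywhere, so the constant vector $\eta/\sqrt n$ is admissible. By \eqref{adm2}, \eqref{RH} and \eqref{comp},
\[
2\Lambda\ge\eta\,\sigma([n])/\sqrt n\ge c\eta\|\sigma\|\ge c\eta\sqrt{\tr\Sigma},
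\]
and \eqref{keylow} holds with $c_1=c\eta$. From now on suppose that $|\{t>s_0\}|\le\delta n$. By \eqref{gain},
\[
\langle t,\sigma\rangle=\langle\min(t,s_0),\sigma\rangle+\int_{s_0}^\infty\sigma(\{t>s\})\,ds
\le\langle\min(t,s_0),\sigma\rangle+C\delta^{1/p}\langle t^{[\delta]},\sigma\rangle .
\]
The vectors $\delta^{-1}\min(t,s_0)$ and $\eta\sqrt\delta\,t^{[\delta]}$ are admissible and have norm at most $\eta$. By \eqref{adm2},
\begin{equation}\label{part1}
\varphi^\circ(\sigma)\le\big(2\delta+C\eta^{-1}\delta^{1/p-1/2}\big)\Lambda .
\end{equation}

\medskip\noindent\emph{Step 3: the large values of the noise.} Let $\zeta^1,\dots,\zeta^k$ be independent copies of $\zeta$. For $x\ge0$,
\[
\PP(\zeta_j>x)=\PP(|\xi_j|>x+\lambda)\le e^{-\lambda^2/2}\,\PP(|\xi_j|>x)=k^{-1}\PP(|\xi_j|>x).
\]
So $\max_i\zeta^i_j$ is stochastically smaller than $|\xi_j|$. The coordinates being independent, we can construct all these vectors on one space with $\zeta^i\le|\xi|$ for every $i$.

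Choose $t^i\in T$, given by one measurable function of $\zeta^i$, that is supported in $\{\zeta^i>0\}$ and satisfies $\langle t^i,\sigma\zeta^i\rangle=\varphi^\circ(\sigma\zeta^i)$. The average $\bar t=k^{-1}\sum_it^i$ belongs to $T$, and
\[
\E\langle\bar t,\sigma|\xi|\rangle\ge\E\varphi^\circ(\sigma\zeta).
\]
By the Cauchy--Schwarz inequality, $(\E t^1_j)^2\le\PP(\zeta_j>0)\,\E(t_j^1)^2\le k^{-1}\E(t^1_j)^2$. Therefore
\[
\E\|\bar t\|^2\le k^{-1}\E\|t^1\|^2+\|\E t^1\|^2\le2/k .
\]
If $\delta\le k^{-1/2}$, the vector $\eta\sqrt k\,\bar t$ is admissible. By \eqref{adm} and (G1),
\begin{equation}\label{part2}
\eta\sqrt k\;\E\varphi^\circ(\sigma\zeta)\le\big(1+k\E\|\bar t\|^2\big)^{1/2}\big(\E\uN(\eps')^2\big)^{1/2}\le3\Lambda .
\end{equation}

Combining \eqref{two}, \eqref{part1} and \eqref{part2}, we obtain
\[
\E\varphi(\eps')\le\Big(\sqrt{2\log k}\,\big(2\delta+C\eta^{-1}\delta^{1/p-1/2}\big)+\frac3{\eta\sqrt k}\Big)\Lambda .
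\]
Since $p<2$, the factor in front of $\Lambda$ can be made as small as we wish, by taking first $k$ large and then $\delta_0$ small. Passing from $\eps'$ back to $\eps$ gives \eqref{keylow}. \qed

\subsection{Proof of Theorem \ref{thgen} and of Remark \ref{remcone}}\label{secgen}

Put $W_m(x)=\E\varphi_{m,x}(\eps)$, $N_{m,x}=N_\delta\varphi_{m,x}$ and $\eta=1/2592$, and define $\uN_{m,x}$ as above. The seminorms $\varphi_{m,x}$ and $N_{m,x}$ are nonincreasing in $x$ and nondecreasing in $S_m$. The function $xW_m(x)$ is nondecreasing, so $W_m$ is continuous. Thus, for $x>0$, we have $W_m(x)\le x$ if and only if $x^2\ge D_m$. By Proposition \ref{propkey}, with $\kappa=C\delta^{-5/2}\ge1$,
\begin{equation}\label{props}
N_{m,x}\le\kappa\|\cdot\|,\qquad\E N_{m,x}(\eps)\le\kappa W_m(x),\qquad
\E\uN_{m,x}(\eps)\ge\min\big(W_m(x)/\eta,\,c_1\sqrt{\tr\Sigma}\big).
\end{equation}
We take $c_0=(c_1/72)^2$. Monotonicity in $x$ also shows that, for all $x>0$,
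\begin{equation}\label{fixed}
\min\big(x,N_{m,x}(\hat\eps_m)\big)\le\sqrt{\pen(m)}\le\max\big(x,N_{m,x}(\hat\eps_m)\big).
\end{equation}
Put $e_m=\hat f_m-f^*$, so that $\hat\eps_m=\eps-e_m$. The index $\hat m$ minimizes
\begin{equation}\label{Z}
Z_m=\|e_m\|^2-2\langle\eps,e_m\rangle+\pen(m).
\end{equation}

\medskip\noindent\emph{Step 1: grouping the models.} Partition $\M$ into $w$ chains. Divide each chain into groups indexed by $a=2^k\sqrt\rho$, $k\ge0$. A model belongs to the group with the smallest $a$ such that $D_m\le a^2$. In a nonempty group, let $m^-$ and $m^+$ be a smallest and a largest model, and let $v$ be a point of $S_{m^+}$ closest to $f^*$. We have $W_{m^+}(a)\le a$. If $k\ge1$, then $W_{m^-}(a/2)>a/2$, and so $W_{m^-}(18a)\ge a/72$. In that case we also have $a<2\sqrt{c_0\tr\Sigma}$, and \eqref{props} gives
\[
\E\uN_{m^-,18a}(\eps)\ge36a .
\]
Let $\Delta$ be the smallest number, not less than $18\sqrt\rho$, such that in every group
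\begin{equation}\label{dev}
\varphi_{m^+,a}(\eps)\le2a+\Delta,\qquad|\langle\eps,v-f^*\rangle|\le(a+\Delta)\|v-f^*\|,\qquad\uN_{m^-,18a}(\eps)\ge18a-\Delta .
\end{equation}
The last condition is automatic when $k=0$. Both seminorms in \eqref{dev} are $1$-Lipschitz. By (G2), for $s\ge18\sqrt\rho$,
\[
\PP(\Delta>s)\le4w\sum_{k\ge0}\exp\Big(-\frac{(2^k\sqrt\rho+s)^2}{2\rho}\Big)\le4w\,e^{-s^2/(2\rho)} .
\]
Hence $\E\Delta^2\le C\rho(1+\log w)$.

\medskip\noindent\emph{Step 2: a lower bound for all the $Z_m$.} Let $m$ belong to a given group. Since $\hat f_m\in S_{m^+}$, we have $\|v-f^*\|\le\|e_m\|$ and $\|\hat f_m-v\|\le2\|e_m\|$. By \eqref{dev},
\begin{align}
2|\langle\eps,e_m\rangle|&\le2(2a+\Delta)(2\|e_m\|+a)+2(a+\Delta)\|e_m\|\notag\\
&\le10(a+\Delta)\|e_m\|+4(a+\Delta)^2\le\tfrac12\|e_m\|^2+108(a^2+\Delta^2).\label{cross}
\end{align}
Next, $N_{m,18a}(\hat\eps_m)\ge\uN_{m^-,18a}(\eps)-\eta\|e_m\|$. By \eqref{fixed} and \eqref{dev}, $18a\le\sqrt{\pen(m)}+\Delta+\eta\|e_m\|$, and therefore
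\[
108a^2\le\pen(m)+\Delta^2+\eta^2\|e_m\|^2 .
\]
With \eqref{cross}, this gives $Z_m\ge\frac14\|e_m\|^2-109\Delta^2$ for all $m$ simultaneously.

\medskip\noindent\emph{Step 3: an upper bound for a fixed $Z_m$.} By \eqref{fixed} with $x=a$, \eqref{props} and (G1),
\[
\E\pen(m)\le a^2+2\E N_{m,a}(\eps)^2+2\kappa^2\E\|e_m\|^2\le7\kappa^2a^2+2\kappa^2\E\|e_m\|^2 .
\]
Since $a^2\le4D_m+\rho$, it follows from \eqref{cross} that $\E Z_m\le C\kappa^2(\E\|e_m\|^2+D_m+\E\Delta^2)$. By Step 2, $\|e_{\hat m}\|^2\le4Z_m+436\Delta^2$. Hence, for every $m$,
\begin{equation}\label{final}
\E\|e_{\hat m}\|^2\le C\kappa^2\big(\E\|e_m\|^2+D_m+\rho(1+\log w)\big).
\end{equation}

Suppose now that $\hat f_m$ is a least-squares estimator, and let $u$ be a point of $S_m$ closest to $f^*$. For $x>\sqrt{D_m}$,
\[
\|e_m\|^2\le\|u-f^*\|^2+2\langle\eps,\hat f_m-u\rangle\le\|u-f^*\|^2+2\varphi_{m,x}(\eps)(2\|e_m\|+x).
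\]
Thus $\|e_m\|^2\le2\|u-f^*\|^2+16\varphi_{m,x}(\eps)^2+4x\varphi_{m,x}(\eps)$. Using (G1) and letting $x$ decrease to $\sqrt{D_m}$, we get $\E\|e_m\|^2\le2\|u-f^*\|^2+52D_m$. The theorem is proved.

\medskip
For Remark \ref{remcone}, put $\bar\sigma=\|\sigma\|/\sqrt n$, and split $\sigma$ into $\min(\sigma,\lambda\bar\sigma)$ and $(\sigma-\lambda\bar\sigma)_+$. By (G1) and \eqref{RH},
\[
\E\varphi_m(U(\sigma\xi))\le\lambda\bar\sigma\,\E\varphi_m(\xi)+\|(\sigma-\lambda\bar\sigma)_+\|\le\big(\lambda\sqrt{c_2}+C\lambda^{1-q/2}\big)\|\sigma\| .
\]
Take $\lambda$ large and then $c_2$ small. By \eqref{comp}, $D_m=(\E\varphi_m(\eps))^2\le c_0\tr\Sigma$. \qed

\subsection{Proof of Theorem \ref{thlin}}

The following lemma takes the place of Proposition \ref{propkey}.

\begin{Lemma}\label{lemquad}
Let $\Sigma\in\mathcal C_K$ and $0\preceq G\preceq\Id$. Then $0\preceq B_\delta(G)\preceq\delta^{-1}\Id$ and $\tr(B_\delta(G)\Sigma)\le C\delta^{-3}\tr(G\Sigma)$. For every $\eta\in(0,1)$ there are $\delta_0,c_0>0$, depending only on $(K,\eta)$, such that if $\tr G\le c_0n$, some matrix $B_0$ satisfies
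\[
0\preceq B_0\preceq\eta^2\Id,\qquad B_0\preceq B_\delta(G)\ \text{ for all }\delta\le\delta_0,\qquad\tr(B_0\Sigma)\ge3\eta^{-2}\tr(G\Sigma).
\]
\end{Lemma}

\begin{proof}
By \eqref{comp}, $\tr(G\Sigma)$ is within constant factors of $\langle h,\sigma^2\rangle$. Likewise $\tr(U\diag(b)U\Sigma)$ is within constant factors of $\langle b,\sigma^2\rangle$ for $b\in\R_+^n$. The first two claims follow from $0\le h\le1$ and \eqref{up}.

Put $b=\min(h^{[\delta_0]}/\delta_0,\eta^2)$, $B_0=U\diag(b)U$, $E=\{h>\delta_0\eta^2\}$ and $c_0=\delta_0^2\eta^2$. Since $\sum_jh_j=\tr G$, we have $|E|\le\delta_0n$. Moreover $b=\eta^2$ on $E^{[\delta_0]}$, and $h\le\delta_0b+\mathbf 1_E$. By \eqref{gain},
\[
\langle h,\sigma^2\rangle\le\big(\delta_0+C\eta^{-2}\delta_0^\theta\big)\langle b,\sigma^2\rangle .
\]
It remains to take $\delta_0$ small enough.
\end{proof}

Take $\eta=1/2592$ and $N_{m,x}(y)=(y^tB_\delta(P_m)y)^{1/2}$. This seminorm does not depend on $x$, it is nondecreasing in $S_m$, and \eqref{fixed} holds for the penalty \eqref{penlin}. By (G1), $W_m^2\le\tr(P_m\Sigma)\le3W_m^2$, where $W_m=\E\|P_m\eps\|$. Lemma \ref{lemquad} gives the first two inequalities in \eqref{props} with $\kappa=C\delta^{-3/2}$. It also gives $\uN_{m,x}(y)\ge\|B_0^{1/2}y\|$, so
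\[
\E\uN_{m,x}(\eps)\ge\big(\tr(B_0\Sigma)/3\big)^{1/2}\ge W_m/\eta .
\]
This is the third inequality in \eqref{props} without the term $c_1\sqrt{\tr\Sigma}$. That term was the only reason for the assumption on $D_m$ in Section \ref{secgen}, so \eqref{final} holds. We conclude with $D_m\le\tr(P_m\Sigma)\le\E\|e_m\|^2$. \qed

\subsection{Proof of Corollary \ref{corpp}}

The models are nested, so $w=1$. Let $\Pi$ be the projection on the constant vectors, and let $\gamma_\eps$ be the autocovariance of the errors. For $H\ge1/2$, $\gamma_\eps(k)$ is nonnegative and nonincreasing in $|k|$. By Chebyshev's sum inequality,
\[
\rho\le\sum_{|k|<n}\gamma_\eps(k)\le2\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\gamma_\eps(k)=2\tr(\Pi\Sigma)\le2\tr(P_m\Sigma).
\]
Item 1 now follows from Theorem \ref{thlin}.

For Item 2, Taylor's formula gives $\|f^*-P_mf^*\|^2=O(nm^{-2s})$. We bound the variance as in \cite{CDM26}. A principal submatrix of $\Sigma$ of size $\ell$ has row sums $O(\ell^{1-\gamma})$. If the $j$-th interval contains $\ell_j$ design points, it follows that
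\[
\tr(P_m\Sigma)=O\Big(\sum_{j\le m}\ell_j^{1-\gamma}\Big)=O(m^\gamma n^{1-\gamma}).
\]
The first rate is obtained with $m$ of order $n^{\gamma/(2s+\gamma)}$.

For an i.i.d. design, the mean of $P_m$ over the design commutes with all permutations and fixes the constants. It therefore equals $\Pi+\beta(\Id-\Pi)$, and taking traces gives $0\le\beta\le(r+1)m/n$. The mean of $\tr(P_m\Sigma)$ is then at most $\rho+\beta\tr\Sigma=O(n^{1-\gamma}+m)$. The second rate is obtained with $m$ of order $n^{1/(2s+1)}$. \qed

\subsection{Proof of Theorem \ref{thest}}

We first show that averaging along the diagonals increases the variance of a linear estimator by at most a constant factor.

\begin{Lemma}\label{lemavg}
Let $\Sigma\in\mathcal T_K$. For every $n\times n$ matrix $A$,
\[
\tr(\bar A\Sigma)=\tr(A\Sigma),\qquad\tr(\bar A^2)\le\tr(A^tA),\qquad\tr(\bar A^2\Sigma)\le256K\tr(A\Sigma A^t).
\]
\end{Lemma}

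\begin{proof}
The map $A\mapsto\bar A$ is the orthogonal projection on the symmetric Toeplitz matrices, for the Frobenius inner product. This gives the first two claims.

Let $A'$ be the Toeplitz matrix with $A'_{i,i+k}=(n-|k|)^{-1}\sum_jA_{j,j+k}$, so that $\bar A=(A'+A'^t)/2$. Reversing the order of the coordinates changes $A'$ into $A'^t$ and leaves $\Sigma$ unchanged. By convexity, $\tr(\bar A^2\Sigma)\le\tr(A'\Sigma A'^t)=\sum_i\|a_i'\|_\Sigma^2$, where the $a'_i$ are the rows of $A'$.

Let $a_j$ be the rows of $A$. Then $a_i'$ is the sum over $j$ of the translates by $i-j$ of the vectors $g_{ij}a_j$, where
\[
g_{ij}(j+k)=\frac1{n-|k|}\quad\text{if }\ 1-\min(i,j)\le k\le n-\max(i,j),
\]
and $g_{ij}=0$ elsewhere. These translates are supported in $[n]$, so their $\Sigma$-norms are those of the $g_{ij}a_j$. On its support, $g_{ij}$ first decreases and then increases. Its total variation on $\mathbb Z$ is therefore at most $2\kappa_{ij}$, where
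\[
\kappa_{ij}=\frac1{\max(i,j)}+\frac1{\max(n+1-i,\,n+1-j)}
\]
is the sum of its values at the two ends. By \eqref{split}, truncation to an initial segment has norm at most $\sqrt K$ for $\|\cdot\|_\Sigma$. Summation by parts gives $\|g_{ij}a_j\|_\Sigma\le2\sqrt K\kappa_{ij}\|a_j\|_\Sigma$, and so
\[
\|a_i'\|_\Sigma\le2\sqrt K\sum_j\kappa_{ij}\|a_j\|_\Sigma .
\]
By Hardy's inequality, the matrix $(i^{-1}\mathbf 1_{j\le i})$ has operator norm at most $2$. So $(1/\max(i,j))$ has norm at most $4$, and $(\kappa_{ij})$ has norm at most $8$. The third claim follows.
\end{proof}

Fix $m$ and drop it from the notation. Put
\[
e=\hat f-f^*=A\eps+(A-\Id)f^*,\qquad R=\E\|e\|^2,\qquad g=\tr(\tilde A^2\Sigma).
\]
We have $\tr(A\Sigma A^t)\le R$ and $\tilde A^2\preceq\bar A^2$. By Lemma \ref{lemavg}, $g\le\tr(\bar A^2\Sigma)\le256KR$ and $\tr(\tilde A^2)\le c_0n$.

Let $\lambda=2048K$, and define $\eta$ by $3\eta^{-2}=320\lambda$. Apply Lemma \ref{lemquad} to $G=\tilde A^2$; this fixes $\delta_0$ and $c_0$. We obtain a matrix $B_0\preceq B_{\delta_0}(\tilde A^2)\preceq B_\delta(\tilde A^2)$ with
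\[
0\preceq B_0\preceq\Id/16,\qquad320\lambda g\le\tr(B_0\Sigma)\le Cg .
\]
Put $\Omega=2\tilde A+B_0$. Then $-\Id/4\preceq\Omega\preceq\Id/2$ and $\Omega^2\preceq8\tilde A^2+B_0/8$. The criterion $Z$ of \eqref{Z} is at least
\[
Z'=\|e\|^2-2\langle\eps,e\rangle+(\eps-e)^t\Omega(\eps-e).
\]

\medskip\noindent\emph{Step 1: the mean.} Since $\E\langle\eps,e\rangle=\tr(A\Sigma)=\tr(\bar A\Sigma)$,
\[
\E Z'=R-2\tr\big((\bar A-\tilde A)\Sigma\big)+\tr(B_0\Sigma)-2\E\langle\Omega\eps,e\rangle+\E\,e^t\Omega e .
\]
Consider separately the eigenvalues of $\bar A$ whose absolute values lie in $[0,1/8]$, in $(1/8,\lambda]$ and in $(\lambda,\infty)$. This shows that $\pm(\bar A-\tilde A)\preceq64\lambda\tilde A^2+\bar A^2/\lambda$. Hence
\begin{gather*}
2\big|\tr\big((\bar A-\tilde A)\Sigma\big)\big|\le128\lambda g+R/4,\\
2|\E\langle\Omega\eps,e\rangle|\le R/4+4\tr(\Omega^2\Sigma)\le R/4+32g+\tr(B_0\Sigma)/2,\\
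-R/4\le\E\,e^t\Omega e\le R/2 .
\end{gather*}
As $\tr(B_0\Sigma)/2\ge(128\lambda+32)g$, we obtain $R/4\le\E Z'\le CR$. By Lemma \ref{lemquad},
\begin{equation}\label{EZ}
\E Z\le\E Z'+2\tr\big(B_\delta(\tilde A^2)\Sigma\big)+2R/\delta\le C\delta^{-3}R .
\end{equation}

\medskip\noindent\emph{Step 2: the fluctuations.} Write $\eps=\Sigma^{1/2}\xi$ and $\Phi=Z'-\|e\|^2/8$. This is a polynomial of degree at most two in $\xi$, and $\E\Phi\ge R/8$. The matrices $\Sigma^{1/2}$ and $A\Sigma^{1/2}$ have operator norm at most $\sqrt{\rho_*}$. So the quadratic part of $\Phi$ has spectral radius at most $C\rho_*$. The gradient is
\[
\nabla\Phi=\Sigma^{1/2}\big(2\Omega(\eps-e)-2e\big)+\Sigma^{1/2}A^t\big(\tfrac74e-2\Omega(\eps-e)\big)-2\Sigma^{1/2}A^t\eps .
\]
We have $\E\|\Omega\eps\|^2\le Cg\le CR$ and $\E\|\Sigma^{1/2}A^t\eps\|^2=\tr(A\Sigma A^t\Sigma)\le\rho R$. The Poincar\'e inequality gives $\Var\Phi\le C\rho_*R$, so $\sqrt{2x\Var\Phi}\le R/8+C\rho_*x$. By (G4), for $x>0$,
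\[
\PP\big(Z<\|e\|^2/8-C\rho_*x\big)\le e^{-x}.
\]

We now restore the index $m$. A union bound and an integration give
\[
\E\max_{m\in\M}\big(\|e_m\|^2/8-Z_m\big)_+\le C\rho_*(1+\log|\M|).
\]
Since $Z_{\hat m}\le Z_m$ for every $m$, the theorem follows from \eqref{EZ}. \qed

\subsection{Proof of Proposition \ref{proplow}}

Let $k\in[12C_0,24C_0)$ and $b\in[1/c_0,2/c_0)$ be powers of two. Put $\ell=kb$ and
\[
Q_{ij}=\frac{k^2}\ell\Big(1-\frac{|i-j|}\ell\Big)_+,\qquad\Sigma=\Id+Q .
\]
The matrix $Q$ is the covariance of a moving sum of length $\ell$. So $\Sigma$ is the covariance of a moving average of finite order, which does not depend on $n$. The row sums of $Q$ are at most $k^2\le K-1$. Hence $\Id\preceq\Sigma\preceq K\,\Id$ and $Q\preceq(1-1/K)\Sigma$. In particular $\E\|P_1\eps\|^2\le K$. If $u$ and $v$ have disjoint supports, then
\[
|u^t\Sigma v|=|u^tQv|\le(1-1/K)\|u\|_\Sigma\|v\|_\Sigma ,
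\]
so $\Sigma\in\mathcal T_K$.

Draw $f^*$ from $\mathcal N(0,Q)$ and let $Y=f^*+\xi$, with $\xi$ independent of $f^*$. Put $m=n/b\le c_0n$. We have $\E\|f^*\|^2=\tr Q=km$. Within a block of $b$ consecutive points, $Q_{ij}\ge(1-1/k)Q_{11}$. Therefore
\[
\E\|f^*-P_mf^*\|^2=\tr Q-\tr(P_mQ)\le k^{-1}\tr Q=m .
\]
Integrate \eqref{white} with respect to $f^*$. For $n$ so large that $\log n\le m$, we get
\[
\E\|\tilde f-f^*\|^2\le3C_0m\le km/4 .
\]
The triangle inequality in $L^2$ then gives $\E\|\tilde f\|^2\ge km/4\ge c_0n$. This expectation depends only on the law of $Y$, which is $\mathcal N(0,\Sigma)$. That is also the law of the observations when $f^*=0$ and the errors have covariance $\Sigma$. \qed

\end{document}
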